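# Exact Collaborative Filtering with Fake Users in Planted Partition Models: Linear Time and the Optimal Breakdown Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-color planted model of collaborative filtering of Dubhashi, Laura and Panconesi, with $n$ people, $m\le n$ movies and edge probabilities $p>r$. We let an adversary who sees the whole graph rewrite the edges of $t$ people. We give an algorithm that, with high probability over the graph, classifies every movie and every honest person correctly in expected linear time. For $p-r\ge m^{-1/2+\epsilon}$ and $\log n=o(m^{2\epsilon})$, it tolerates $t=(1/2-\gamma)\,n(p-r)$ for any fixed $\gamma>0$, and the constant $1/2$ is optimal. For bounded odds ratio, it works down to any fixed factor above the information-theoretic threshold, and it tolerates the optimal number of fake users up to a factor arbitrarily close to one. We also consider classifying only the honest people, when $p,r$ are bounded away from $0$ and $1$ and $m(p-r)^2\ge C\log n$. For a fixed fraction of fake users below one half, the critical gap $p-r$ is then of order $m^{-1/3}$.

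## 1 Introduction

A recommendation system learns about its items from its users, and some users lie. The use of false profiles to promote or bury an item is known as *shilling* [15]. It is natural to ask how many false profiles a clustering algorithm can withstand, and whether withstanding them costs time.

We address this question in the planted model of Dubhashi, Laura and Panconesi [11]. There are $n$ "people" and $m\le n$ "movies", and each category is split into two hidden color classes of equal size. A person and a movie are adjacent with probability $p$ if their colors agree, and with probability $r<p$ otherwise. Write $\Delta=p-r$. The main theorem of [11] states that if $\Delta\ge m^{-1/2+\epsilon}$, a linear time algorithm finds both partitions exactly with probability $1-\exp(-m^{\Omega(\epsilon)})$.

In this paper we obtain exact recovery in expected linear time for smaller gaps, even after an adversary has inspected the graph, chosen $t$ people and rewritten all their edges. The algorithm is not told $p$, $r$ or $t$. Below, $\gamma>0$ is an arbitrarily small constant.

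- If $\Delta\ge m^{-1/2+\epsilon}$ and $\log n=o(m^{2\epsilon})$, the algorithm tolerates $t=(1/2-\gamma)n\Delta$ and fails with probability $\exp(-\Omega(m^{2\epsilon}))$. No algorithm tolerates $t=(1/2+\gamma)n\Delta$ (Corollary 1 and Proposition 8). Some upper bound on $n$ is necessary even for $t=0$, although none is stated in [11].
- Suppose the odds ratio $p(1-r)/(r(1-p))$ is bounded, and the signal exceeds the information-theoretic threshold for $t=0$ by a fixed factor. Then the algorithm tolerates $(1-\gamma)t^*$ fake users and no algorithm tolerates $(1+\gamma)t^*$, where $t^*$ is an explicit quantile of a difference of two binomials (Theorem 2).
- Suppose $p,r$ are bounded away from $0$ and $1$, $m\Delta^2\ge C\log n$, and only the honest people must be classified. Then the largest tolerable fraction of fake users is of order $\min(1,\sqrt{m\Delta^3})$. The upper bound uses exhaustive search in general. When $\Delta\ge Cm^{-1/3}$, polynomial time suffices for any fixed fraction below $1/2$ (Theorem 3).

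The main obstacle is getting started. For $p$ and $r$ near $1/2$, about $n\Delta^2$ identical fake rows already create a singular value as large as the planted one, whereas we must survive about $n\Delta/2$ of them. We use a dichotomy. If the signal is strong, one random row is a good enough start. If it is weak, the tolerable fraction of fake users is polynomially small. A spectral filter then needs only $O(\log m)$ passes over a $\Theta(1/\log m)$ fraction of the rows. From either start, greedy assignments like the last two phases of [11] converge to the exact answer.

Our results are asymptotic, and we have not optimized the constants in the algorithm. We treat two equal color classes, and only people are corrupted.

### 1.1 Relation to Past Research

The algorithm of [11] adapts that of Condon and Karp [6]. For uncorrupted graphs on a single vertex set, the sharp threshold for exact recovery was found by Abbe, Bandeira and Hall [1] and by Mossel, Neeman and Sly [17]. Wang, Zhou and So [22] reach it in nearly linear time. For bipartite graphs, Zhou and Amini [23] obtained optimal misclassification rates. Ndaoud, Sigalla and Tsybakov [18], Braun and Tyagi [3] and, recently, Qing [19] give further exact recovery guarantees. These results concern uncorrupted data, and we do not claim the threshold for $t=0$ as new.

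The closest work on corrupted vertices is that of Cai and Li [4]. They recover the inliers of a block model exactly by semidefinite programming, under a sufficient condition with unspecified constants. Liu and Moitra [16] and Ding, d'Orsi, Hua and Steurer [9] allow a constant fraction of corrupted vertices in sparse block models, but aim at approximate recovery. So does the work of Steinhardt, Valiant and Charikar [21] on dishonest raters. The monotone adversary of Feige and Kilian [12] is of a different kind, since its changes must agree with the planted partition. We know of no earlier determination of the sharp number of corrupted vertices that exact recovery can bear, or of the $m^{-1/3}$ threshold.

Several of our tools are borrowed. Spectral filtering is due to Diakonikolas et al. [7]; see also [20]. Scoring rows through a matrix power, with a trace potential, follows [10, 13] and especially [8]. Our schedule for it exploits the small fraction of fake rows to remove the logarithmic overhead. Proving contraction of greedy reassignment from a spectral norm bound goes back to Kumar and Kannan [14]. The lower bounds use the usual principle of two indistinguishable worlds (see [5]), with couplings designed for this model.

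## 2 Planted Models

Let $P$ be the set of $n$ people and $M$ the set of $m\le n$ movies, with $n,m$ even. The colorings $\sigma\in\{\pm1\}^P$ and $\tau\in\{\pm1\}^M$ are uniformly random subject to being *balanced*, that is, having sum zero. Given the colorings, the entries of $A\in\{0,1\}^{P\times M}$ are independent. The entry $A_{uv}$ has mean $p$ if $\sigma_u=\tau_v$ and mean $r$ otherwise, where $0\le r<p\le1$. Put

$$q=\frac{p+r}{2},\qquad \nu=q(1-q),\qquad J=\frac{\Delta^2}{\nu},\qquad \mu=\frac{\Delta}{2}\tau .$$

Then $A=q\mathbf 1\mathbf 1^T+\sigma\mu^T+W$, where $W$ has independent centered entries. We have $p(1-p)+r(1-r)\le2\nu$. Since $\Delta\le2\min(q,1-q)\le4\nu$ and $\nu\le1/4$,

$$4\Delta^2\le J\le4\Delta\le16\nu. \tag{1}$$

Let $R_u=\sum_v\tau_vA_{uv}$ and $S_v=\sum_u\sigma_uA_{uv}$. The *margin* of person $u$ is $\sigma_uR_u$, and that of movie $v$ is $\tau_vS_v$. They are distributed as $X_m$ and $X_n$ respectively, where

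$$X_k=\mathrm{Bin}(k/2,p)-\mathrm{Bin}(k/2,r)$$

with independent binomials. The variable $X_k$ has mean $k\Delta/2$ and variance at most $k\nu$. Bernstein's inequality and (1) give

$$\Pr[X_k\le(1/2-\theta)k\Delta]\le e^{-\theta^2kJ/4}\qquad(0\le\theta\le1/2). \tag{2}$$

In the *corrupted model*, an adversary sees $(A,\sigma,\tau)$, chooses a set $F$ of at most $t$ *fake* people, and replaces their rows by arbitrary 0/1 vectors. The people in $H=P\setminus F$ are *honest*. The algorithm receives the resulting matrix $\tilde A$, which has $\tilde e$ edges, as adjacency lists. Its output $(x,y)$ is *exact* if, up to one common sign, $y=\tau$ and $x_u=\sigma_u$ for all $u\in H$.

Arithmetic on reals and drawing a Gaussian take unit time. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm.

## 3 The Algorithm

The algorithm has a slack parameter $\eta\in(0,1/4)$. It uses constants $C_1,K_0,K$ that depend only on $\eta$ and are fixed in §4. The people are divided by index into $g=\lceil(\log m)/K\rceil$ *groups* whose sizes differ by at most one.

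There are four phases. The first normalizes the input, and the second finds a rough partition of the people. The last two are repeated until the partition of the movies stops changing.

**Phase 1** Let $d_u$ be the fraction of ones in row $u$. Let $\hat q$ be a median of the $d_u$, and let $\hat\nu=\hat q(1-\hat q)$. Empty every row with $d_u>2C_1\hat q$, resetting its $d_u$ to zero. Define the centered rows $b_u=\tilde A_u-d_u\mathbf 1\in\mathbb R^M$.

**Phase 2** A unit vector $z$ is *accepted* if $|\langle b_u,z\rangle|\ge K_0\sqrt{\hat\nu}$ for at least half of the people. Run independent trials until some vector is accepted. Each trial normalizes and tests two candidates, discarding any that is zero. The first is $b_u$ for a uniformly random person $u$. The second is computed as follows.

1. Let $U$ be a uniformly random group and $a$ its size. Below, $G=\sum_{u\in U}b_ub_u^T$ always refers to the current set $U$, while $a$ stays fixed.
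2. For each $k=1,3,7,15,\dots$ not exceeding $(\log m)/250$, perform 240 *rounds*. In a round, draw a standard Gaussian vector $h$ and give each $u\in U$ the score $\langle b_u,G^{(k-1)/2}h\rangle^2$. Delete from $U$ the $\lceil m^{-1/12}a\rceil$ people with the highest scores.
3. Draw a new $h$. The candidate is $G^{\lceil4\log m\rceil}h$.

Once $z$ is accepted, set $x_u=1$ if $\langle b_u,z\rangle\ge0$ and $x_u=-1$ otherwise, for all $u\in P$.

**Phase 3** Compute $\tilde S_v=\sum_ux_u\tilde A_{uv}$. Set $y_v=1$ for the $m/2$ movies with the largest $\tilde S_v$, and $y_v=-1$ for the others. If this $y$ equals the previous one, stop and output $(x,y)$.

**Phase 4** Set $x_u=1$ if $\sum_vy_v\tilde A_{uv}\ge0$ and $x_u=-1$ otherwise. Return to Phase 3.

After their first computation, the sums in Phases 3 and 4 are updated by scanning only the edges of vertices whose label has changed.

## 4 Analysis

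### 4.1 Overview

Throughout this section we assume

$$mJ\ge\eta\log n,\qquad t\le(1/2-\eta)n\Delta. \tag{3}$$

We take $n$ large in terms of $\eta$, and implied constants depend only on $\eta$. By (1) and (3), both $m$ and $mJ$ tend to infinity, $m\nu\ge(\eta/16)\log n$, and $\Delta\ge1/m$.

We define an event that concerns only the uncorrupted graph. On this event, the following statements hold for every choice of the adversary.

- Phase 1 leaves the honest rows intact and estimates $\nu$ within a constant factor.
- Phase 2 takes a constant expected number of trials and mislabels at most $\eta n/4$ honest people.
- Each execution of Phase 3 or Phase 4 multiplies the error fraction by $O(1/(mJ))$.

### 4.2 A Good Event

Let $W_U$ be the submatrix of $W$ formed by the rows in $U$. The *good event* consists of three conditions.

- **(E1)** $\|W_U\|^2\le C_1\nu\max(|U|,m)$ for $U=P$ and for every group $U$. In $A$, every person has degree at most $C_1mq$ and every movie has degree at most $C_1nq$.
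- **(E2)** Every person has margin greater than $\eta m\Delta$.
- **(E3)** Every movie has margin greater than $t+\eta n\Delta$.

**Proposition 1.** *The constant $C_1$ can be chosen, independently of $K$, so that (E1) fails with probability at most $n^{-1}e^{-m\nu}$.*

*Proof.* We use the following bound of Bandeira and van Handel [2, Corollary 3.12 and Remark 3.13]. Let $Y$ be a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent, centered and bounded by 1 in absolute value. Let $v$ be the largest row sum of their variances. Then $\Pr[\|Y\|\ge C_0(\sqrt v+s)]\le de^{-s^2}$ for all $s\ge0$, where $C_0$ is an absolute constant.

Apply this to the symmetric matrix with off-diagonal blocks $W_U$ and $W_U^T$, with $v\le2\nu\max(|U|,m)$ and $s^2=K'm\nu$. The failure probability over all the sets $U$ is at most $2n^2e^{-K'm\nu}$. By Chernoff's bound, for $C_1\ge6$ the degree bounds fail with probability at most $2n\,2^{-C_1mq}$. Since $mq\ge m\nu\ge(\eta/16)\log n$, it suffices to take $K'$ and then $C_1$ large. ∎

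### 4.3 Phase 1

In this subsection and in Proposition 2 we use only (E1) and $|H|\ge(1/2+\eta)n$.

Since $\tau$ is balanced,

$$\sum_{u\in H}(d_u-q)^2\le\|W\mathbf 1\|^2/m^2\le C_1n\nu/m.$$

Thus all but $4C_1n/(m\nu)=o(n)$ honest people satisfy $|d_u-q|\le\nu/2$. These people form a majority, so

$$|\hat q-q|\le\nu/2,\qquad \nu/2\le\hat\nu\le3\nu/2,\qquad \tilde e\ge nmq/4. \tag{4}$$

In particular $2C_1\hat q\ge C_1q$, and no honest row is emptied. Emptying a fake row is just another corruption of it, so we continue to write $\tilde A$ for the modified matrix. All its rows have $O(mq)$ ones.

For honest $u$ we have $b_u=\sigma_u\mu+w_u$, where $w_u$ is the projection of row $u$ of $W$ orthogonally to $\mathbf 1$. Consequently, for every unit vector $z$,

$$\sum_{u\in H}\langle w_u,z\rangle^2\le C_1n\nu. \tag{5}$$

### 4.4 Phase 2

Set $K_0=16\sqrt{C_1/\eta}$. We first show that the acceptance test can be trusted.

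**Proposition 2.** *Let $z$ be a unit vector.*

*(a) If $z$ is accepted, then up to a global sign, the labels obtained from it are wrong for at most $\eta n/4$ honest people.*

*(b) If $|\langle\mu,z\rangle|\ge2K_0\sqrt\nu$, then $z$ is accepted.*

*Proof.* Call an honest person *quiet* if $|\langle w_u,z\rangle|\le K_0\sqrt\nu/8$. By (5), at most $\eta n/4$ honest people are not quiet. Hence the quiet people form a strict majority of $P$.

If $z$ is accepted, some quiet person has $|\langle b_u,z\rangle|\ge K_0\sqrt{\nu/2}$. Thus $|\langle\mu,z\rangle|>K_0\sqrt\nu/2$, and $\langle b_u,z\rangle$ has the sign of $\sigma_u\langle\mu,z\rangle$ for every quiet $u$. This proves (a).

Under the hypothesis of (b), every quiet $u$ has $|\langle b_u,z\rangle|\ge(15/8)K_0\sqrt\nu\ge K_0\sqrt{\hat\nu}$. ∎

Next we analyze one round of deletions. Write $G=G_H+G_F$ for the contributions of the honest and fake people in $U$. For a positive semidefinite matrix $Y$, let $\|Y\|_k=(\operatorname{tr}Y^k)^{1/k}$ be its Schatten norm.

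**Proposition 3.** *Suppose $|F\cap U|\le m^{-1/6}a$ before a round with exponent $k$, and let $G_F'$ be the value of $G_F$ after it. With probability at least $1-2m^{-1/72}$,*

$$\|G_F'\|_k\le m^{-1/(48k)}\|G\|_k .$$

*Proof.* Let $s_u=b_u^TG^{k-1}b_u$ and $\Phi=\sum_{u\in U}s_u=\operatorname{tr}G^k$. We may assume $\Phi>0$. The score of $u$ is $s_u$ times the square of a standard Gaussian.

By Markov's inequality, the scores sum to at most $m^{1/72}\Phi$, except with probability $m^{-1/72}$. In that case every survivor has score at most

$$T=\frac{m^{1/72}\Phi}{m^{-1/12}a}.$$

The score of $u$ is at most $T$ with probability at most $\sqrt{T/s_u}$. By Cauchy–Schwarz,

$$E\sum_{u\in F\cap U}s_u\mathbf 1[\text{score of }u\le T]\le\sum_{u\in F\cap U}\sqrt{Ts_u}\le\sqrt{T\,|F\cap U|\,\Phi}\le m^{1/144-1/24}\Phi .$$

A second use of Markov's inequality shows that, with the stated probability,

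$$\operatorname{tr}(G_F'G^{k-1})\le m^{1/72+1/144-1/24}\Phi=m^{-1/48}\Phi .$$

Finally, $0\preceq G_F'\preceq G$. If $f$ is a unit eigenvector of $G'_F$ with eigenvalue $\lambda$, Jensen's inequality gives $f^TG^{k-1}f\ge(f^TGf)^{k-1}\ge\lambda^{k-1}$. Summing over an eigenbasis yields $\operatorname{tr}(G_F')^k\le\operatorname{tr}(G_F'G^{k-1})$. ∎

**Proposition 4.** *If $K$ is large enough, each trial produces an accepted vector with probability at least $1/3$.*

*Proof.* **Case 1: $J\ge m^{-1/3}$.** By §4.3, all but $o(n)$ honest people have $\|b_u\|^2=md_u(1-d_u)\le3m\nu/2$. By (5), all but $16C_1n/(mJ)=o(n)$ of them have $|\langle w_u,\mu\rangle|\le\|\mu\|^2/2$. A random person is therefore honest and has both properties with probability at least $1/2$. For such a person,

$$\frac{|\langle\mu,b_u\rangle|}{\|b_u\|}\ge\frac{m\Delta^2/8}{\sqrt{3m\nu/2}}\ge\frac{J\sqrt{m\nu}}{10}\ge\frac{m^{1/6}\sqrt\nu}{10}.$$

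The first candidate is accepted, by Proposition 2(b).

**Case 2: $J<m^{-1/3}$.** By (1) and (3), $t\le nm^{-1/6}/4$. With probability at least $1/2$, the chosen group contains at most $2t/g$ fake people. As $a\ge n/(2g)$, this is at most $m^{-1/6}a$. Assume that this happens. There are $O(\log\log m)$ rounds, so with probability $1-o(1)$ the conclusion of Proposition 3 holds in all of them.

Let $\Lambda=a\|\mu\|^2=am\Delta^2/4$, and let $N=\|W_U\|^2$ for the initial group. We have $a\ge Kn/(4\log m)$, and hence $aJ\ge K\eta/4$. By (E1),

$$N/\Lambda\le\frac{4C_1}{J\min(a,m)}.$$

Choose $K$ so that this is at most $e^{-750}$ for large $n$. Since $b_ub_u^T\preceq2\mu\mu^T+2w_uw_u^T$ for honest $u$, at all times

$$\|G_H\|_k\le2\Lambda+2m^{1/k}N.$$

We claim that $\|G_F\|_k\le m^{4/k}\Lambda$ when the rounds with exponent $k$ begin. For $k=1$ this follows from $\operatorname{tr}G_F\le am/4=\Lambda/\Delta^2\le m^2\Lambda$.

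Suppose the claim holds for $k$. As $k\le(\log m)/250$, the factor $\alpha=m^{-1/(48k)}$ is at most $1/100$. Each round gives $\|G_F'\|_k\le\alpha(\|G_F\|_k+\|G_H\|_k)$. After 240 rounds,

$$\|G_F\|_k\le m^{-5/k}m^{4/k}\Lambda+2\alpha\,(2\Lambda+2m^{1/k}N)\le\frac{\Lambda}{20}+\frac{m^{1/k}N}{25}. \tag{6}$$

The right side is at most $m^{1/k}\Lambda\le m^{4/(2k+1)}\Lambda$. Schatten norms decrease with the exponent, so the claim holds for $2k+1$.

The last exponent satisfies $3k\ge(\log m)/250$, so $m^{1/k}\le e^{750}$. By (6), the final matrix satisfies $\|G_F\|\le0.09\Lambda$.

Only $o(a)$ people have been deleted, so at least $0.9a$ honest people remain. Evaluating $G_H$ in the direction of $\mu$ gives

$$\|G\|\ge(\sqrt{0.9\Lambda}-\sqrt N)^2\ge0.8\Lambda.$$

Let $z$ be the normalized second candidate. With probability $1-o(1)$, the squared component of $h$ along a top eigenvector of $G$ is at least $\|h\|^2/m^3$. The eigenvalues below $0.6\|G\|$ then carry at most $0.6^{8\log m}m^3\le1/m$ of the squared norm of $z$. Hence

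$$0.4\Lambda\le\|G\|/2\le z^TGz\le2a\langle\mu,z\rangle^2+2N+0.09\Lambda .$$

It follows that $\langle\mu,z\rangle^2\ge0.15\|\mu\|^2=\Omega(mJ\nu)$. Since $mJ\to\infty$, Proposition 2(b) shows that $z$ is accepted. ∎

The good event is unchanged when $(\sigma,\tau)$ is replaced by $(-\sigma,-\tau)$. We may therefore assume that Phase 2 ends with $x_u=\sigma_u$ for all but $\eta n/4$ honest people.

### 4.5 Phase 3

Put $\varrho=32C_1/(\eta^2mJ)=o(1)$. We use the following fact about selecting the top half.

$(\ast)$ *Suppose the movies have values $f_v$, and for some $c$, all but $j$ of them satisfy $\tau_v(f_v-c)>0$. Then labeling the top half $+1$ and the rest $-1$ makes at most $2j$ errors.*

Indeed, equally many movies of each color are misplaced. If a misplaced positive movie has $f_v>c$, then so do all misplaced negative movies, and they are all exceptions. Otherwise all misplaced positive movies are exceptions.

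**Proposition 5.** *If $x$ is wrong for $\alpha n$ honest people, with $\alpha\le\eta/2$, then Phase 3 mislabels at most $\varrho\alpha m$ movies. This holds whatever the values of $x$ on $F$.*

*Proof.* Let $U$ be the set of mislabeled honest people, and let $\sigma_U$ equal $\sigma$ on $U$ and zero elsewhere. Then

$$\tilde S_v=S_v-2\sum_{u\in U}\sigma_uA_{uv}+\sum_{u\in F}(x_u\tilde A_{uv}-\sigma_uA_{uv}).$$

We center the honest entries at $q$ and the fake entries at $1/2$. This gives

$$\tilde S_v=c+S_v-\Delta|U|\tau_v-2(W^T\sigma_U)_v+\sum_{u\in F}\Big[x_u\big(\tilde A_{uv}-\tfrac12\big)-\sigma_u\big(A_{uv}-\tfrac12\big)\Big],$$

where $c=-2q\sum_{u\in U}\sigma_u+\frac12\sum_{u\in F}(x_u-\sigma_u)$ does not depend on $v$. Every bracket has absolute value at most 1. By (E3),

$$\tau_v(\tilde S_v-c)>\eta n\Delta/2-2|(W^T\sigma_U)_v| .$$

By (E1), the number of movies with $|(W^T\sigma_U)_v|>\eta n\Delta/4$ is at most

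$$\frac{16C_1n\nu|U|}{(\eta n\Delta)^2}=\frac{\varrho\alpha m}{2}.$$

Now apply $(\ast)$. ∎

### 4.6 Phase 4

**Proposition 6.** *If $y$ is balanced and wrong for $\beta m$ movies, with $\beta\le\eta/2$, then Phase 4 mislabels at most $\varrho\beta n$ honest people.*

*Proof.* Let $V$ be the set of mislabeled movies, and let $\tau_V$ equal $\tau$ on $V$ and zero elsewhere. The set $V$ contains equally many movies of each color. Thus

$$\sigma_u\sum_vy_vA_{uv}=\sigma_uR_u-\Delta|V|-2\sigma_u(W\tau_V)_u. \tag{7}$$

By (E2), this is positive unless $|(W\tau_V)_u|>\eta m\Delta/4$. By (E1), there are at most $16C_1n\nu|V|/(\eta m\Delta)^2\le\varrho\beta n$ such people. ∎

Each repetition of the two phases therefore multiplies the fraction of wrong movies by at most $\varrho^2<1$. If $y$ repeats, this fraction must be zero, and then $x$ is correct on $H$. The fraction drops below $1/m$, and the algorithm stops, within

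$$L=O\big(1+\log m/\log(mJ)\big)$$

repetitions.

It remains to bound the running time. By (4), both $nmq$ and $n\log n$ are $O(\tilde e)$. Medians and top halves are found by linear time selection, so Phase 1 takes time $O(\tilde e)$.

A trial of Phase 2 uses $O(\log m)$ multiplications by $G$, because the exponents grow geometrically. Each costs $O(e_U+a+m)$, where $e_U$ is the number of edges at the chosen group. Since $E[e_U]\le\tilde e/g$, a trial and its two tests take expected time $O(\tilde e)$. By Proposition 4 and Wald's identity, so does all of Phase 2.

In Phases 3 and 4, people have degree $O(mq)$ and movies have degree at most $C_1nq+t=O(nq)$. The error counts decrease geometrically, so label changes of honest people and of movies cost $O(nmq)$ in total. Selection and sign tests cost $O(nL)=O(n\log n)$.

Fake people may change their labels in every repetition, at a total cost of $O(Ltmq)=O(L\Delta\cdot nmq)$. But $L\Delta=O(1)$. This is immediate if $\Delta\le1/\log m$. Otherwise $mJ\ge4m/\log^2m$ by (1), and $L=O(1)$.

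Together with Proposition 1 and a union bound for (E2) and (E3), this proves our main result.

**Theorem 1.** *Fix $\eta\in(0,1/4)$ and let $n$ be sufficiently large. Suppose $m\Delta^2\ge\eta\nu\log n$ and $t\le(1/2-\eta)n\Delta$. Except with probability at most*

$$n\Pr[X_m\le\eta m\Delta]+m\Pr[X_n\le t+\eta n\Delta]+n^{-1}e^{-m\nu},$$

*the planted graph has the following property. For every corruption of at most $t$ people, the algorithm stops in expected time $O_\eta(\tilde e)$, and its output is exact.*

Applying (2) with $\theta=\eta$ to both tails gives an explicit form.

**Corollary 1.** *For each $\eta\in(0,1/4)$ there is a $C$ such that, if $mJ\ge C\log n$ and $t\le(1/2-2\eta)n\Delta$, the exceptional probability in Theorem 1 is $e^{-\Omega(mJ)}$. In particular, it is $\exp(-\Omega(m^{2\epsilon}))$ for such $t$ when $\Delta\ge m^{-1/2+\epsilon}$ and $\log n=o(m^{2\epsilon})$.*

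## 5 Lower Bounds

The lower bounds apply to all algorithms, regardless of running time, even if they know $p$, $r$ and $t$. An *instance* is a triple $\mathcal I=(A,\sigma,\tau)$.

### 5.1 A Coupling Argument

**Proposition 7.** *Let $(\mathcal I,\mathcal I')$ be an exchangeable pair of instances, each with the planted distribution. Let $D$ be the set of rows in which their matrices differ. Suppose that with probability $1-o(1)$, we have $|D|\le2t$ and no output is correct for both instances, even when the people in $D$ are disregarded. Then some adversary limits every algorithm to success probability $1/2+o(1)$.*

*Proof.* Given $\mathcal I$, the adversary samples $\mathcal I'$. If $|D|>2t$, it does nothing. Otherwise it chooses one of the sizes $\lfloor|D|/2\rfloor$ and $\lceil|D|/2\rceil$ by a fair coin. It picks a uniformly random $F\subseteq D$ of that size and copies the rows in $F$ from $A'$.

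On the event $|D|\le2t$, the triples $(\tilde A,\mathcal I,F)$ and $(\tilde A,\mathcal I',D\setminus F)$ have the same distribution. So the output is correct for each with the same probability. It is correct for both with probability $o(1)$. ∎

### 5.2 Exchanging Two Movies

Call a pair of movies $(v,v')$ *admissible* if $\tau_v=1$, $\tau_{v'}=-1$ and $0\le S_v-S_{v'}\le2t$.

**Proposition 8.** *Let $m\ge6$. If an admissible pair exists with probability $1-o(1)$, then some adversary prevents every algorithm from finding $\pm\tau$ with probability more than $1/2+o(1)$. This is the case, in particular, if $nJ\to\infty$ and $t\ge(1/2+\gamma)n\Delta$ for a fixed $\gamma>0$.*

*Proof.* If no admissible pair exists, let $\mathcal I'=\mathcal I$. Otherwise choose one uniformly. Let $N_\pm$ be the number of people with $\sigma_u(A_{uv}-A_{uv'})=\pm1$, so that

$$Y:=S_v-S_{v'}=N_+-N_-.$$

Choose $Y$ of the $N_+$ people uniformly, and exchange their entries in columns $v$ and $v'$. Also exchange the colors of $v$ and $v'$. Call the result $\mathcal I'$.

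This move exchanges the values $S_v$ and $S_{v'}$. It therefore preserves the multiset of values $S_w$ within each color class, and with it the number of admissible pairs. It also preserves the number of edges and the sum $\sum_w\tau_wS_w$. These determine the numbers of like-colored and unlike-colored edges, so $\mathcal I$ and $\mathcal I'$ are equally likely.

In $\mathcal I'$ the pair $(v',v)$ is admissible with the same $Y$. Its eligible set has $N_-+Y=N_+$ people and includes the $Y$ people just chosen. Thus the reverse move has the same probability as the forward move, and $(\mathcal I,\mathcal I')$ is exchangeable. Since $|D|=Y\le2t$ and $\tau'\ne\pm\tau$, Proposition 7 applies.

For the last assertion, take any fixed pair of oppositely colored movies. The difference $S_v-S_{v'}$ has mean $n\Delta$ and variance at most $2n\nu=o((n\Delta)^2)$. By Chebyshev's inequality, the pair is admissible with probability $1-o(1)$. ∎

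### 5.3 The Breakdown Point

Define

$$I=-2\log\Big(\sqrt{pr}+\sqrt{(1-p)(1-r)}\Big),\qquad t^*=\min\{j\in\mathbb Z:\Pr[X_n\le j]\ge1/m\}.$$

We have

$$1-e^{-I/2}=\tfrac12\Big[(\sqrt p-\sqrt r)^2+(\sqrt{1-p}-\sqrt{1-r})^2\Big].$$

Using $2q\le(\sqrt p+\sqrt r)^2\le4q$ and the analogous bounds for $1-q$, we obtain

$$J/8\le1-e^{-I/2}\le J/4,\qquad I\ge J/4. \tag{8}$$

**Theorem 2.** *Fix $B>1$ and $\gamma\in(0,1)$. Suppose $0<r<p<1$ and $p(1-r)\le B\,r(1-p)$, and let $n\to\infty$.*

*(a) If $mI\ge(2+\gamma)\log n$, then $t^*=\Theta(n\Delta)$. If also $t\le(1-\gamma)t^*$, then Theorem 1 applies with some $\eta=\eta(B,\gamma)$, and its exceptional probability is $m^{-\Omega(1)}$.*

*(b) If $mI\ge(2+\gamma)\log n$ and $t\ge(1+\gamma)t^*$, no algorithm recovers the movies with probability more than $1/2+o(1)$ against every adversary.*

*(c) If $mI\le(2-\gamma)\log n$, no algorithm is exact with probability more than $1/2+o(1)$, even for $t=0$.*

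Part (c) is the standard obstruction, as in [1, 17], and is included for completeness.

*Proof.* The variable $X_k$ is a sum of $k/2$ independent copies of $\xi=\mathrm{Ber}(p)-\mathrm{Ber}(r)$. Let

$$\lambda=\frac12\log\frac{p(1-r)}{r(1-p)}.$$

A direct calculation gives $Ee^{-\lambda\xi}=e^{-I}$. Also $r(1-p)\ge p(1-r)/B\ge\nu/B$, so

$$\lambda\le\frac{\Delta}{2r(1-p)}\le\frac{B\Delta}{2\nu}.$$

By Jensen's inequality and (8), $I\le\lambda\Delta\le BJ/2\le2BI$.

Assume first that $mI\ge(2+\gamma)\log n$, so that $mJ\ge(4/B)\log n$. Let $\eta_0=\gamma/(24B)$. Chernoff's bound gives

$$\Pr[X_k\le\eta_0k\Delta]\le\exp\big(-(1-4B\eta_0)kI/2\big).$$

Since $(1+\gamma/2)(1-\gamma/6)\ge1+\gamma/4$ and $n\ge m$,

$$n\Pr[X_m\le\eta_0m\Delta]\le n^{-\gamma/4},\qquad m\Pr[X_n\le\eta_0n\Delta]\le m^{-\gamma/4}. \tag{9}$$

Thus $t^*>\eta_0n\Delta$. Chebyshev's inequality gives $t^*\le(1/2+o(1))n\Delta$.

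Let $Q(j)=\Pr[X_n\le j]$ and $j_0=\lceil n\Delta\rceil$, so that $Q(j_0)\ge1/2$. Up to a shift, $X_n$ is a sum of independent Bernoulli variables. Its distribution is therefore log-concave, and so is $Q$. Since $Q(t^*-1)<1/m\le Q(t^*)$, concavity of $\log Q$ gives, for integers $d\ge0$,

$$mQ(t^*-1-d)\le(m/2)^{-d/(j_0+1)},\qquad mQ(t^*+d)\ge(m/2)^{\min(1,\,d/j_0)}. \tag{10}$$

For (a), take $\eta=\gamma\eta_0/4$. Conditions (3) hold, and

$$t+\eta n\Delta\le t^*-\tfrac34\gamma\eta_0n\Delta.$$

As $n\Delta\to\infty$, (9) and (10) bound the exceptional probability by $m^{-\Omega(1)}$.

For (b), (10) gives $mQ(t)\to\infty$. The movie margins are independent given the colors. So with probability $1-o(1)$, each color class contains a movie of margin at most $t$. By (9), with probability $1-o(1)$ all movie margins are positive. These two movies then form an admissible pair, and Proposition 8 applies.

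For (c), tilt the law of $X_m$ by the factor $e^{mI/2-\lambda X_m}$. The tilted law is symmetric. Its variance is

$$s^2=me^I\sqrt{p(1-p)r(1-r)}=O(m\nu),$$

so it gives mass at least $3/8$ to $[-2s,0]$. Therefore

$$\Pr[X_m\le0]\ge\tfrac38e^{-mI/2-2\lambda s}=\tfrac38e^{-mI/2-O(\sqrt{mI})}\ge n^{-1+\gamma/3}.$$

With probability $1-o(1)$, each color class thus contains a person of nonpositive margin. Exchanging their colors does not decrease the likelihood. Maximum likelihood with uniform tie-breaking is optimal under the uniform prior, and on this event it succeeds with probability at most $1/2$. ∎

When $nJ/\log m\to\infty$, inequality (2) shows that $t^*\sim n\Delta/2$. Closer to the threshold, $t^*$ also accounts for the random fluctuation of the weakest movie.

## 6 Extensions

Beyond the breakdown point, some movies cannot be classified. The adversary cannot touch the edges of an honest person, however, so the honest people may still be recoverable. We now ask only that $x=\pm\sigma$ on $H$.

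**Theorem 3.** *Fix $\eta\in(0,1/4)$. There is a constant $C$ for which the following hold as $n\to\infty$, whenever $\eta\le r<p\le1-\eta$, $m\Delta^2\ge C\log n$ and $\phi:=t/n\le1/2-\eta$.*

*(a) If $m\Delta^3\ge C\phi^2$, an exhaustive search that is given $p,r,t$ classifies all honest people with probability $1-o(1)$.*

*(b) If $m\Delta^3\ge C$, a polynomial time algorithm does so.*

*(c) If $m\Delta^3\le\nu\phi^2$, no algorithm does so with probability more than $1/2+o(1)$ against every adversary.*

By Proposition 1 and (2), with probability $1-o(1)$ condition (E1) holds and every person has margin at least $m\Delta/4$. A balanced $y$ with $d$ errors satisfies $|\sum_v(y_v-\tau_v)A_{uv}|\le d$ for every $u$. For (a) and (b) it therefore suffices to find a balanced $y$ with fewer than $m\Delta/4$ errors up to sign, and then run Phase 4 once.

### 6.1 Exhaustive search

Let $C_2=4C_1/\eta$ and $\operatorname{sgn}0=0$. Call an instance *typical* if it has the following three properties, where $c_1>0$ is a constant chosen below.

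1. $\|W\|^2\le C_1n$.
2. Every person has margin at least $m\Delta/4$.
3. For every $V\subseteq M$ with equally many movies of each color and $|V|\le C_2/\Delta^2$,

$$\sum_u\operatorname{sgn}\Big(\sigma_u\sum_{v\in V}\tau_vA_{uv}\Big)\ge c_1n\Delta\sqrt{|V|}. \tag{11}$$

We first check that the planted instance is typical with probability $1-o(1)$. Only the third property is new. Fix $V$ of size $k\ge2$. The terms in (11) are independent copies of $\operatorname{sgn}X_k$.

With $\lambda$ as in §5.3, we have $\Pr[X_k=j]=e^{2\lambda j}\Pr[X_k=-j]$. Hence

$$E\operatorname{sgn}X_k=E\tanh(\lambda|X_k|).$$

Here $\lambda\ge2\Delta$, since the function $\log(s/(1-s))$ has slope at least 4. Moreover $EX_k^2=\Omega(k)$ and, as $k\Delta^2\le C_2$, also $EX_k^4=O(k^2)$. By the Paley–Zygmund inequality, $|X_k|=\Omega(\sqrt k)$ with probability $\Omega(1)$. Thus $E\operatorname{sgn}X_k\ge2c_1\Delta\sqrt k$ for a suitable $c_1=c_1(\eta)$.

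By Hoeffding's inequality, (11) fails with probability at most $\exp(-c_1^2n\Delta^2k/2)$. There are at most $m^k$ sets of size $k$, and $n\Delta^2\ge C\log m$. The union bound is $o(1)$ for large $C$.

The algorithm searches for a typical instance $(A',\sigma',\tau')$ such that $A'$ differs from the input in at most $t$ rows. It takes $y=\tau'$. The planted instance qualifies, so the search succeeds.

The matrices $A$ and $A'$ agree on a set $Z$ of at least $n-2t\ge2\eta n$ rows. Change the sign of $(\sigma',\tau')$ if necessary, so that $V=\{v:\tau_v\ne\tau_v'\}$ has size $d\le m/2$. On the rows of $Z$,

$$\tfrac\Delta2(\sigma\tau^T-\sigma'\tau'^T)=W'-W.$$

This matrix has rank at most two and squared spectral norm at most $4C_1n$. Its squared Frobenius norm is thus at most $8C_1n$. Each of its rows has at least $d$ entries of absolute value $\Delta$. It follows that $d\le C_2/\Delta^2=o(m)$.

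Suppose $u\in Z$ and $\sigma'_u\ne\sigma_u$. The left side of (7), with $y=\tau'$, is then at most $-m\Delta/4$. This forces $|(W\tau_V)_u|\ge m\Delta/8$. There are at most $64C_1nd/(m\Delta)^2$ such people.

Now add the inequalities (11) for the two instances and the set $V$. The terms cancel for every $u\in Z$ with $\sigma'_u=\sigma_u$. Therefore

$$c_1\Delta\sqrt d\le2\phi+64C_1\frac{(\Delta\sqrt d)^2}{(m\Delta^2)^2}.$$

Since $\Delta\sqrt d\le\sqrt{C_2}$ and $m\Delta^2\to\infty$, the last term is at most $c_1\Delta\sqrt d/2$. We conclude that $d\le16\phi^2/(c_1\Delta)^2$. This is less than $m\Delta/4$ when $m\Delta^3\ge C\phi^2$ and $C$ is large, which proves (a).

### 6.2 A polynomial time algorithm

We apply the filter of [7, 20] twice. It starts with weights $\omega_u=1$. Given scores $s_u\ge0$, a step replaces $\omega_u$ by $\omega_u(1-s_u/s_{\max})$, where the maximum is over the people of positive weight. Every step sets a new weight to zero, so there are at most $n$ steps.

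Suppose that a fixed set of at least $n/2$ people carries at most $1/11$ of $\sum_u\omega_us_u$ in every step. That set then loses at most one tenth of the weight that its complement loses. Its total weight therefore stays at least $0.45n$.

**First application.** Run Phase 1. Let $z$ be a top unit eigenvector of $G=\sum_u\omega_ub_ub_u^T$. Stop if $z$ is accepted. Otherwise take a step with $s_u=\langle b_u,z\rangle^2$, and repeat.

If $z$ is rejected, Proposition 2(b) and (5) show that the honest people carry weighted score $O(n)$. As long as their weight is at least $0.45n$, the total weighted score is

$$\|G\|\ge0.225\,n\|\mu\|^2-O(n).$$

Since $\|\mu\|\to\infty$, the honest share is below $1/11$ in every step, by induction. The process must therefore end with an accepted vector.

Let $x$ be the resulting labels. By Proposition 2(a), after fixing the global sign, they are correct on a set $H'\subseteq H$ of at least $(1/2+3\eta/4)n$ people. Put $f_u=x_ub_u$, so that $f_u=\mu+\sigma_uw_u$ on $H'$.

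**Second application.** Reset the weights. Let $\bar f$ be the weighted mean of the $f_u$, and let

$$\Sigma=\sum_u\omega_u(f_u-\bar f)(f_u-\bar f)^T.$$

Stop if $\|\Sigma\|\le K_1n$, for a large constant $K_1=K_1(\eta)$. Otherwise let $z$ be a top unit eigenvector of $\Sigma$, and let $\theta$ be an unweighted median of the $n$ numbers $\langle f_u,z\rangle$. Take a step with $s_u=(\langle f_u,z\rangle-\theta)^2$, and repeat.

The quiet people in $H'$ form a strict majority of $P$, so $|\theta-\langle\mu,z\rangle|=O(1)$. By (5), $H'$ carries weighted score $O(n)$, with a constant independent of $K_1$. The total is at least $\|\Sigma\|>K_1n$. For large $K_1$, the set $H'$ therefore keeps weight at least $0.45n$.

When the process stops, let $f^*$ be the weighted mean over $H'$. By Cauchy–Schwarz,

$$\|f^*-\bar f\|^2\le\frac{\|\Sigma\|}{0.45n},\qquad\|f^*-\mu\|^2\le\frac{\|W\|^2}{0.45n}.$$

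Thus $\|\bar f-\mu\|=O(1)$, and $\tau_v\bar f_v\le0$ for only $O(1/\Delta^2)$ movies. By $(\ast)$, selecting the top half of $\bar f$ makes $O(1/\Delta^2)$ errors. This is less than $m\Delta/4$ when $m\Delta^3\ge C$, which proves (b). The argument is unaffected if eigenvalues and Rayleigh quotients are computed only within a factor of two.

### 6.3 Framing an honest person

For (c), the adversary makes about $m\Delta$ movies ambiguous. It chooses them so that they reverse the apparent color of one honest person.

Choose an ordered pair $(u,u')$ of oppositely colored people uniformly. Let $u$ have $i$ neighbors of its own color and $j$ of the other color, and put $Y=i-j$. By Chebyshev's inequality, $0\le Y\le m\Delta$ with probability $1-o(1)$. If this fails, let $\mathcal I'=\mathcal I$.

Otherwise, obtain $\sigma'$ by exchanging the colors of $u$ and $u'$. Obtain $\tau'$ by flipping two uniformly chosen sets of movies: $Y$ neighbors of $u$ of color $\sigma_u$, and $Y$ non-neighbors of $u$ of color $-\sigma_u$. Keep row $u$ unchanged.

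Under $(\sigma',\tau')$, person $u$ again has $i$ neighbors of its own color and $j$ of the other. The likelihood of its row is therefore the same. The forward and reverse moves each have $\binom iY\binom{m/2-j}{Y}$ equally likely choices. So the move on $(\sigma,\tau,A_u)$ is reversible.

The move does not depend on any other row. For each $w\ne u$, independently, draw $(A_w,A'_w)$ from the standard maximal coupling of the laws of row $w$ under the two colorings. This coupling is symmetric in the two laws. Hence $(\mathcal I,\mathcal I')$ is exchangeable, and each instance has the planted distribution.

For $w\notin\{u,u'\}$, the two laws differ in $2Y$ coordinates. By the Hellinger bound and (8), their total variation distance is at most

$$\sqrt{1-e^{-2YI}}\le\sqrt{YJ}\le\sqrt{m\Delta^3/\nu}\le\phi .$$

Thus $|D|$ is stochastically dominated by $1+\mathrm{Bin}(n,\phi)$. Also $t\ge n\sqrt{m\Delta J}\to\infty$, so $|D|\le2t$ with probability $1-o(1)$.

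On this event $u\notin D$, and there is a person $w\notin D\cup\{u,u'\}$. Since $\sigma_u\sigma_w\ne\sigma'_u\sigma'_w$, no output is correct outside $D$ for both instances. Proposition 7 proves (c) and completes the proof of Theorem 3. ∎

We do not know whether the whole range of Theorem 3(a) can be reached in polynomial time.
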